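\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\tilde h}

\begin{document}
\title{Input-to-State Safety With Noisy Sensors:\\ The Role of Lie Brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies how accurate a sensor must be to keep a set invariant under
input disturbances of size $\delta$. We consider smooth control-affine systems
with independent, unconstrained inputs, and compact safe sets with a strict
control barrier function. We allow the barrier to be reshaped by an arbitrarily
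small amount in $C^1$. Then one sensor accuracy suffices for all $\delta$, for
every drift and every such barrier, if and only if the input vector fields are
involutive. In general, for large $\delta$ and under a generic transversality
condition, the largest tolerable product of disturbance and sensing error is
determined up to constant factors by the first Lie brackets of these fields. The
upper bound holds for all causal controllers, and the lower bound is achieved by
smooth static feedback. If the inputs generate a Lie algebra of constant rank, a
periodic feedback keeps trajectories within any buffer with an accuracy
independent of $\delta$, although it need not keep a fixed set invariant.
\end{abstract}

\section{Introduction}

A \emph{control barrier function} (CBF) turns a safety requirement into a linear
constraint on the input \cite{ames}. Suppose that an unknown disturbance $d$ is
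added to this input. Building on \cite{sontag,romdlony}, Kolathaya and Ames
\cite{ka} showed that adding $\lambda L_gh^T$ to a safe controller keeps a
slightly larger set invariant, a property called \emph{input-to-state safety}
(ISSf). The enlargement is governed by $\|d\|_\infty^2/\lambda$, so any
disturbance fits in any buffer once the gain $\lambda$ is large. However, the
failures that motivated \cite{ka} involved sensing errors, and a large gain
amplifies these.

ISSf has since been extended to state-dependent gains \cite{alan}, inverse
optimal filters \cite{krstic} and unmatched disturbances \cite{cohen}. Sensing
errors, long known to be delicate in stabilization \cite{freeman,ledyaev}, have
been treated by tightening the CBF inequality \cite{dean,rcbf} or by imposing it
at all states consistent with the estimate \cite{tan}; see also
\cite{recursive}. The closest work is \cite{rcbf}, which certifies safety under
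both kinds of error. It observes that large gains shrink the certified sensing
tolerance, and proposes a tuning heuristic. It does not decide whether the
conflict is due to the analysis, the controller, the barrier or the plant.

The objective of this letter is to decide this. Let $\delta$ bound the
disturbance and $\eps$ the sensing error. For smooth systems with independent,
unconstrained inputs and a strict CBF with compact safe set, we prove the
following.
\begin{itemize}
\item If the barrier is fixed and satisfies a generic transversality condition,
the largest tolerable $\delta\eps$ tends to an explicit limit as
$\delta\to\infty$ (Theorem~\ref{th:fixed}). No causal controller does better.
\item If the input fields are \textbf{involutive}, as for single-input systems
and torque-driven manipulators, an arbitrarily $C^1$-small change of the barrier
removes the conflict. One $\eps$ then works for every $\delta$
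(Theorem~\ref{th:inv}).
\item In general, small changes of the barrier remove everything except the
effect of the \textbf{Lie brackets}. For large $\delta$ and transversal
barriers, the tolerable $\delta\eps$ is comparable to the least value of
$L_fh/|(L_{[g_i,g_j]}h)_{ij}|$ over boundary points with $L_gh=0$. This is the
main result (Theorem~\ref{th:main}). It shows that involutivity is also
necessary for the previous statement to hold for all drifts and barriers.
\item The remaining limit is a cost of forward invariance itself. If the input
Lie algebra has constant rank, periodic feedback confines trajectories to any
buffer with $\eps$ independent of $\delta$ (Theorem~\ref{th:dither}). Without
the rank assumption, every causal controller can fail.
\end{itemize}

Several ingredients are classical. Involutivity underlies the regular form of
sliding mode control \cite{utkin}, which explains Theorem~\ref{th:inv} when
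$\{L_gh=0\}$ is a regular sliding surface. Here that set may fold and bifurcate.
Oscillatory motion along brackets is developed in \cite{sussmann,morin}, and our
gluing argument is Richberg's \cite{richberg}.

Section~\ref{s:pre} defines the sensor tolerance, and Section~\ref{s:fixed}
computes it for a fixed barrier. Section~\ref{s:inv} treats involutive inputs,
Section~\ref{s:main} proves the main result, and Section~\ref{s:dither} studies
periodic feedback.

\section{Preliminary on safety with sensing errors}\label{s:pre}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)(u+d),\qquad y=x+e,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and bounded measurable $d$ and $e$. The safe set is
$\C=\{h\ge0\}$. We assume that $f,g,h$ are smooth and that $\{h\ge-b\}$ is
compact for some $b>0$. Except in Section~\ref{s:dither}, the columns
$g_1,\dots,g_m$ of $g$ are everywhere independent. They are \emph{involutive} if
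each $[g_i,g_j](x)$ lies in the range of $g(x)$.

\emph{Notation.} We write $|\cdot|$ for Euclidean and operator norms and $g^+$
for the pseudoinverse. Differentials and $L_gh$ are row vectors. The $C^1$ norm
of a function is the supremum of its absolute value and of the norm of its
gradient. A minimum over the empty set, and a positive number divided by zero,
are $+\infty$.

\begin{definition}
Let $\Sigma=\{x:h(x)=0,\ L_gh(x)=0\}$. The function $h$ is a \textbf{strict CBF}
if $L_fh>0$ on $\Sigma$. It is \textbf{transversal} at $p\in\Sigma$ if the
restriction of $L_gh$ to $\partial\C$ is a submersion at $p$, and transversal if
this holds on all of $\Sigma$.
\end{definition}

For a strict CBF, $\partial\C$ is a smooth hypersurface. Transversality is
generic, by Thom's transversality theorem.

A \emph{controller} is any causal map from measurement signals to locally
bounded measurable inputs. It may have memory and may know the model and the
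error bounds. It learns about the state only through $y$.

\begin{definition}
A set is $(\delta,\eps)$\textbf{-safe} if, for some controller, every
closed-loop trajectory on an interval $[0,T]$ that starts in the set stays in it
whenever $|d(t)|\le\delta$ and $|e(t)|\le\eps$. For $\sigma\ge0$, the
\textbf{sensor tolerance} $\eps_\sigma(\delta)$ is the supremum of those $\eps$
for which $\{\hh\ge0\}$ is $(\delta,\eps)$-safe for some smooth $\hh$ with
$\|\hh-h\|_{C^1}\le\sigma$.
\end{definition}

Thus $\eps_0$ refers to $\C$ itself, and $\eps_\sigma$ is nondecreasing in
$\sigma$. The enlarged sets of \cite{ka} are covered by replacing $h$ with
$h+r$. By rescaling time, the limit $\delta\to\infty$ also describes a fixed
disturbance and a weak drift.

A compact set $\{\hh\ge0\}$ is $(\delta,\eps)$-safe if a continuous feedback $k$
satisfies
\begin{equation}\label{suff}
L_f\hh(x)+L_g\hh(x)(k(y)+d)>0
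\end{equation}
for $\hh(x)=0$, $|y-x|\le\eps$ and $|d|\le\delta$. Indeed, by compactness
\eqref{suff} then holds near the boundary as well. This condition is nearly
necessary, even for controllers with memory. The convexity argument below is in
the spirit of \cite{ledyaev}.

\begin{lemma}\label{l:nec}
Let $\hh$ be smooth, and let $\{\hh\ge0\}$ be compact and $(\delta,\eps)$-safe.
For all $\eps'<\eps$ and $\theta>0$ there is a continuous $k$ such that
\begin{equation}\label{nec}
L_f\hh(x)+L_g\hh(x)k(y)\ge\delta|L_g\hh(x)|-\theta
\end{equation}
whenever $\hh(x)=0$ and $|x-y|\le\eps'$.
\end{lemma}
\begin{proof}
Fix $y$ and $\eps''\in(\eps',\eps)$. Let $Z$ be the compact convex hull of the
vectors $(L_g\hh,\,L_f\hh-\delta|L_g\hh|)$ at the zeros of $\hh$ within $\eps''$
of $y$. Suppose that $(0,a)\in Z$ with $a<0$, obtained from points $x_i$ with
weights $\mu_i$.

Give the controller the constant measurement $y$ and record its output $u(t)$.
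Apply this input from each $x_i$, with a constant disturbance $d_i$ such that
$|d_i|\le\delta$ and $L_g\hh(x_i)d_i=-\delta|L_g\hh(x_i)|$. For a short time
these are all admissible closed-loop trajectories. The terms in $u$ cancel to
first order, so $\sum_i\mu_i\hh(x_i(t))=at+O(t^2)$. This is negative for small
$t>0$, contradicting safety.

Hence $Z$ misses the ray $\{0\}\times(-\infty,-\theta]$. Strict separation gives
$u\in\R^m$ and $s\ge0$ with $\omega u+s(a+\theta)>0$ for all $(\omega,a)\in Z$.
By compactness we may take $s>0$. Then $u/s$ satisfies \eqref{nec} at all zeros
within $\eps''$ of $y$. Average these inputs with a partition of unity
subordinate to balls of radius $\eps''-\eps'$.
\end{proof}

\section{Sensor tolerance of a fixed barrier}\label{s:fixed}

For $x\in\partial\C$, let $\Lambda(x)$ be the norm of the derivative of
$L_gh|_{\partial\C}$ at $x$.

\begin{theorem}\label{th:fixed}
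If $h$ is a transversal strict CBF, then
\[
\lim_{\delta\to\infty}\delta\,\eps_0(\delta)=\kappa_0:=
\min_{x\in\Sigma}\frac{L_fh(x)}{\Lambda(x)}.
\]
\end{theorem}
\begin{proof}
Put $\eps=K/\delta$, and first let $0<K<\kappa_0$. Choose $\theta>0$ with
$K(\Lambda+\theta)<L_fh$ on $\Sigma$. For $y$ near $\partial\C$, let $\bar y$ be
the nearest boundary point and set
\begin{equation}\label{gain}
k(y)=\lambda L_gh(\bar y)^T,\qquad
\lambda=\frac{\delta}{\eps(\Lambda(\bar y)+\theta)}.
\end{equation}
Extend $k$ continuously. For large $\delta$, $x\in\partial\C$ and
$|y-x|\le\eps$, we have
$|L_gh(\bar y)-L_gh(x)|\le(\Lambda(\bar y)+\theta)\eps$. Therefore
\[
\dot h\ge L_fh+\lambda|L_gh|^2-2\delta|L_gh|
\ge L_fh-K(\Lambda(\bar y)+\theta).
\]
The last expression is positive near $\Sigma$. Elsewhere on $\partial\C$ the
middle one is positive for large $\delta$, because $\lambda$ has order
$\delta^2$. So \eqref{suff} holds.

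Now let $K>K'>\kappa_0$, and let $p$ attain the minimum. By transversality there
is a smooth curve $x(s)$ in $\partial\C$ with $x(0)=p$, $|x'(0)|=1$ and
$L_gh(x(s))=s\omega$, where $|\omega|=\Lambda(p)$. If $\C$ is
$(\delta,\eps)$-safe, add the inequalities \eqref{nec} for $y=p$ at the two
points $x(\pm K'/\delta)$. This gives
$L_fh(p)\ge K'\Lambda(p)-\theta-O(1/\delta)$, which is false for small $\theta$
and large $\delta$.
\end{proof}

Thus a controller of the type in \cite{ka}, with the gain \eqref{gain}, is
asymptotically optimal for keeping $\C$ invariant. The following example shows
that much more is possible for a nearby set.

\begin{example}\label{ex:double}
Let $\dot x_1=x_2$, $\dot x_2=u+d$, $s=x_1+x_2$ and $h=1-x_1^2-s^2$. On $\Sigma$
we have $L_fh=\Lambda=2$, so $\eps_0(\delta)\sim1/\delta$. Now take
$\hh=1-x_1^2-\varphi(s^2)$, where $0\le\varphi'\le1$, $\varphi=0$ on $[0,a^2]$,
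and $\varphi'=1$ beyond $2a^2$. Then $\|\hh-h\|_{C^1}=O(a)$.

Apply $u=-2(1+\lambda)(y_1+y_2)$. The nominal input $-2s$ gives $\dot h=2$ on
$\partial\C$, so for small $a$ and $\eps$ the term $-2(y_1+y_2)$ makes $\hh$
increase on its zero set. Moreover, $L_g\hh\ne0$ only where $|s|\ge a$. There
the remaining input $-2\lambda(y_1+y_2)+d$ cannot decrease $\hh$ if
$\sqrt2\eps+\delta/(2\lambda)\le a$. Hence one $\eps$ serves every $\delta$.
\end{example}

\section{Flattened barriers for involutive inputs}\label{s:inv}

In Example~\ref{ex:double} we made the barrier independent of the actuated
coordinate near $\Sigma$. We now do this for general barriers. By the Frobenius
theorem, an involutive distribution of constant rank has local coordinates
$(q,v)$ in which its leaves are the sets $q=\mathrm{const}$.

\begin{definition}
A critical point $v_0$ of a function $F_0$ is \textbf{tame} if it is isolated
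and $F_0(v)-F_0(v_0)=o(|dF_0(v)|)$ as $v\to v_0$. Given a foliation, $h$ is tame
on a set $\K$ if every critical point in $\K$ of its restriction to a local leaf
is tame.
\end{definition}

We use three facts from singularity theory \cite{tougeron,agv,loj}.
\begin{itemize}
\item A critical point of finite multiplicity (Milnor number) is isolated, and
the function is a polynomial in suitable local coordinates.
\item Near a critical point of a polynomial,
$|dF_0|\ge c|F_0-F_0(v_0)|^\vartheta$ for some $c>0$ and $\vartheta<1$.
\item For every $N$ there is $j$ such that the $j$-jets of critical points of
infinite multiplicity lie in an algebraic set of codimension at least $N$.
\end{itemize}
By the first two, finite multiplicity implies tameness. By the third and Thom's
transversality theorem, every smooth $h$ is a $C^1$ limit of functions that are
tame on a given compact set.

\subsection{Flattening}

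\begin{lemma}\label{l:local}
Let $F(q,v)$ be smooth near the origin, and let $F(0,\cdot)$ have a tame
critical point at $0$. Let $A(q,v)$ be a continuous matrix with independent
rows, one for each component of $v$. For every $\sigma>0$ there are a compact
neighborhood $U$ of the origin inside the $\sigma$-ball, a smooth $\psi$ on $U$,
and $\mu>0$ such that
\begin{gather}
\|\psi-F\|_{C^1(U)}\le\sigma,\quad \psi(0)>F(0),\nonumber\\
\psi<F\ \text{ on }\partial U,\nonumber\\
(\partial_v\psi\,A)(\partial_vF\,A)^T\ge\mu|\partial_v\psi\,A|
\ \text{ on }U.\label{cone}
\end{gather}
\end{lemma}
\begin{proof}
Assume $F(0)=0$ and write $F_0=F(0,\cdot)$. Fix a small $\tau>0$. Choose a small
$r_0$ such that, for $|q|,|v|\le r_0$, we have $|dF-dF(0)|\le\tau$ and $F_0$ has
no other critical point. For $0<\rho<r_0$ let $U=\{|q|\le\rho,\ |v|\le r_0\}$.
Take a smooth $\varphi$ with $0\le\varphi'\le1$, $\varphi(t)=0$ for
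$|t|\le\tau\rho$, and $\varphi'(t)=1$ for $|t|\ge2\tau\rho$. Define
\begin{align*}
E(v)&=F_0(v)-8\tau\rho|v|^2/r_0^2,\\
\psi&=\partial_qF(0)q+\varphi(E(v))+4\tau\rho(1-2|q|^2/\rho^2).
\end{align*}
We have $|\varphi(t)-t|\le2\tau\rho$ and
$|F-F_0-\partial_qF(0)q|\le\tau\rho$. Thus $\psi-F$ is within $3\tau\rho$ of
\[
4\tau\rho\,(1-2|q|^2/\rho^2-2|v|^2/r_0^2).
\]
This gives the required signs at $0$ and on $\partial U$. Also
$|d\psi-dF|\le20\tau+O(\rho)$, which gives the $C^1$ bound.

Inequality \eqref{cone} is trivial where $\varphi'(E)=0$. At the other points,
either $|v|\ge r_0/4$ or $|F_0(v)|\ge\tau\rho/2$. We claim that
$|dF_0|/\rho\to\infty$ uniformly on these points as $\rho\to0$. Otherwise
$|dF_0(v)|=O(\rho)$ along a sequence. Then $v\to0$, and tameness gives
$F_0(v)=o(\rho)$, excluding both alternatives.

Finally, $\partial_vF=dF_0+O(\rho)$ and
$\partial_v\psi=\varphi'(E)(\partial_vF+O(\rho))$. The claim therefore gives
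\eqref{cone} with $\mu=\rho$ when $\rho$ is small.
\end{proof}

These local functions are joined by a regularized maximum \cite{richberg}.

\begin{lemma}\label{l:glue}
Let $H$ be smooth on $\R^n$ and let $S$ be compact. For each $p\in S$, let
$\psi_p$ be smooth on a compact neighborhood $U_p$ of $p$, with
$\psi_p(p)>H(p)$ and $\psi_p<H$ on $\partial U_p$. There are finitely many
points $p_j$ and a smooth $\hh$ with the following properties.
\begin{itemize}
\item $\hh$ is as close as desired, uniformly, to the maximum of $H$ and those
$\psi_{p_j}$ that are defined.
\item $d\hh(x)$ is a convex combination of $dH(x)$ and the $d\psi_{p_j}(x)$ with
$x\in U_{p_j}$. The weight of $dH$ vanishes on a neighborhood of $S$.
\end{itemize}
\end{lemma}
\begin{proof}
Cover $S$ by finitely many of the open sets $\{\psi_p>H\}$. Average
$\max(H+t_0,\psi_{p_1}+t_1,\dots)$ over the $t_j$, using a smooth density with
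small support. Near $\partial U_{p_j}$ the $j$th entry never attains the
maximum, and near $S$ the entry $H+t_0$ never does. The averaged maximum is
smooth in its arguments, with nonnegative partial derivatives that sum to one.
\end{proof}

\begin{proposition}\label{p:flat}
Let the columns of a smooth matrix $G$ span an involutive distribution of
constant rank near a compact set $\K$, and let $h$ be tame on $\K$. For every
$\sigma>0$ there are $\eta>0$ and a smooth $\hh$ with
$\|\hh-h\|_{C^1}\le\sigma$ and
\begin{equation}\label{flat}
L_G\hh\,L_Gh^T\ge\eta\,|L_G\hh|\quad\text{on }\K.
\end{equation}
\end{proposition}
\begin{proof}
Let $S=\K\cap\{L_Gh=0\}$. At each point of $S$ apply Lemma~\ref{l:local} in
Frobenius coordinates, with $F=h$ and $A=L_Gv$. Since $L_Gq=0$, \eqref{cone}
says that the local function satisfies \eqref{flat}. Apply Lemma~\ref{l:glue}
with $H=h$. On the part of $\K$ where $dh$ has positive weight, $|L_Gh|$ has a
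positive lower bound, so $h$ itself satisfies \eqref{flat} there. Take the least
of the finitely many constants. Inequality \eqref{flat} is preserved by convex
combinations of differentials.
\end{proof}

\subsection{Input-to-state safety uniformly in the gain}

\begin{theorem}\label{th:inv}
Let the input fields be involutive.

(a) For every strict CBF and every $\sigma>0$,
\[
\inf_{\delta>0}\eps_\sigma(\delta)>0.
\]

(b) Let $h$ be tame on $\K=\{-b\le h\le0\}$. Let a continuous $k_0$ satisfy
$L_fh+L_gh\,k_0\ge-\alpha(h)$ on $\K$, where $\alpha$ is continuous and strictly
increasing with $\alpha(0)=0$. There are $\bar\eta>0$ and a class $\mathcal K$
function $\gamma$, both independent of $\lambda>0$, such that under
\begin{equation}\label{issf}
u=k_0(y)+\lambda L_gh(y)^T
\end{equation}
every trajectory starting in $\C$ satisfies
\[
h(x(t))\ge-\gamma\big(\|e\|_\infty+\|d\|_\infty/\lambda\big),\qquad t\ge0,
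\]
provided that the argument of $\gamma$ is at most $\bar\eta$.
\end{theorem}
\begin{proof}
Suppose that $\hh$ has a compact zero set, on which \eqref{flat} holds with
$G=g$ and $L_f\hh+L_g\hh\,k_0>0$. Under \eqref{issf}, the derivative of $\hh$ is
\[
\big(L_f\hh+L_g\hh\,k_0(y)\big)+\lambda L_g\hh\,\big(L_gh(x)^T+w\big),
\]
where $w=L_gh(y)^T-L_gh(x)^T+d/\lambda$. If $|e|+|d|/\lambda$ is below a
threshold independent of $\lambda$, the first term is positive and $|w|\le\eta$.
The second term is then nonnegative, so \eqref{suff} holds.

For (a), replace $h$ by a $C^1$-close function that is tame on a compact
neighborhood of $\partial\C$. It is still a strict CBF. For large $\lambda_0$,
the feedback $k_0=\lambda_0L_gh^T$ gives $L_fh+L_gh\,k_0>0$ on the boundary.
Proposition~\ref{p:flat} supplies $\hh$ as above, and we take $\lambda$
proportional to $\delta$.

For (b), let $r_j=2^{-j}b$ for $j\ge0$. Apply Proposition~\ref{p:flat} to
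$h+r_j/2$, with an error small enough that the zero set of $\hh$ lies in
$\{-3r_j/4\le h\le-r_j/4\}$ and $L_f\hh+L_g\hh\,k_0>0$ there. We obtain
thresholds $\eta_j$ below which $h\ge-r_j$ along trajectories from $\C$. We may
take them strictly decreasing to zero. Let $\gamma$ be piecewise linear with
$\gamma(\eta_{j+1})=r_j$ and $\gamma(0)=0$, and let $\bar\eta=\eta_1$.
\end{proof}

\begin{remark}
The feedback \eqref{issf} is the controller of \cite{ka}, applied to the noisy
measurement. The flattened barrier is used only in the proof. For a fully
actuated manipulator the leaves are the velocity spaces, so backstepping
barriers $h_0(q)-\frac12|\dot q-k_1(q)|^2$ \cite{taylor} are tame. Even for
$e=0$, the buffer in (b) depends on $\|d\|_\infty/\lambda$ instead of
$\|d\|_\infty^2/\lambda$.
\end{remark}

\section{Lie brackets and sensor tolerance}\label{s:main}

Without involutivity, the disturbance can drive the state around a loop of
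radius $\eps$ while the measurement stands still. Each turn takes time of order
$\eps/\delta$ and moves the state by order $\eps^2$ along a Lie bracket. The
result is an unmatched drift of order $\delta\eps$. We show that, up to
constants, this is the only effect that survives reshaping the barrier.

Let $\Omega(x)$ be the skew-symmetric $m\times m$ matrix with entries
$L_{[g_i,g_j]}h(x)$, and define
\begin{equation}\label{kappa}
\kappa=\min_{x\in\Sigma}\frac{L_fh(x)}{|\Omega(x)|}.
\end{equation}
Unlike $\kappa_0$, this number involves no second derivatives of $h$. Fix
$\Gamma$ such that $|g|<\Gamma$ and $|g^+|<\Gamma$ on $\partial\C$.

\begin{theorem}\label{th:main}
Let $h$ be a strict CBF.

(a) There is $c>0$, depending only on $n$, $m$ and $\Gamma$, such that for every
$\sigma>0$,
\[
\liminf_{\delta\to\infty}\delta\,\eps_\sigma(\delta)\ge c\,\kappa .
\]
Smooth static feedback suffices for this bound.

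(b) If $h$ is transversal at $p\in\Sigma$, then
\[
\lim_{\sigma\downarrow0}\,\limsup_{\delta\to\infty}\delta\,\eps_\sigma(\delta)
\le\frac{2|g(p)|\,L_fh(p)}{|\Omega(p)|}.
\]
In particular, if $h$ is transversal, the left side lies between $c\kappa$ and
$2\Gamma\kappa$.
\end{theorem}

\begin{proof}[Proof of (a)]
We add to $h$ a ripple with wavelength of order $\eps$, and flatten at that
scale.

\emph{Step 1: the ripple.} There is a smooth $\mathbb Z^n$-periodic $\Phi$ with
$\|\Phi\|_{C^1}\le1$ such that $\Phi$ plus any linear function has only tame
critical points on every affine $m$-plane. Indeed, consider the $j$-jets on
$\R^n$ whose restriction to some $m$-plane, with its affine part removed, lies
in the algebraic set of Section~\ref{s:inv}. The planes and affine parts form a
family of fixed dimension. For large $j$ these jets therefore form a
semialgebraic set of codimension greater than $n$. By Thom's theorem a generic
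function on the torus avoids it, and we scale that function.

\emph{Step 2: uniform local models.} Consider the compact family of functions
\begin{equation}\label{model}
F(q,v)=\Phi(\xi+Gv+Nq)-\Phi(\xi)+\beta Gv .
\end{equation}
Here $\xi$ lies in the torus, $G$ is $n\times m$ of rank $m$ with
$|G|,|G^+|\le\Gamma$, the columns of $N$ are an orthonormal basis of
$(\operatorname{ran}G)^\perp$, and $\beta$ is a row vector with $|\beta|\le2$.

Apply Lemma~\ref{l:local}, with $A=I$, to each $F$ for which
$\partial_vF(0)=0$. Its conclusions survive a $C^1$-small change of $F$ if the
constants are relaxed. By compactness there are finitely many pairs $(U,\psi)$,
with $U$ in the unit ball, and $\mu\in(0,1/\Gamma]$, with the following
property. Every $F$ in \eqref{model} with $|\partial_vF(0)|\le\mu$ has a pair
for which
\begin{equation}\label{unif}
\begin{gathered}
\|\psi-F\|_{C^1(U)}\le1,\qquad \psi(0)\ge\mu,\\
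\psi\le F-\mu\ \text{ on }\partial U,\\
\partial_v\psi\,\partial_vF^T\ge\mu|\partial_v\psi|\ \text{ on }U.
\end{gathered}
\end{equation}
Set $M=4\Gamma\sup|D^2\Phi|/\mu$ and $c=\mu/(8\Gamma M)$. These constants depend
only on $n,m,\Gamma$.

\emph{Step 3: controller and barrier.} Fix $0<K<c\kappa$. Put $\eps=K/\delta$,
$s=M\eps$, and
\begin{equation}\label{ripple}
H(x)=h(x)+\sigma s\,\Phi(x/s),\qquad k=\frac{4\delta}{\mu\sigma}L_gH^T.
\end{equation}
We take $\sigma$ small, and then $\delta$ large, so that in particular
$s\le\sigma^2$. Constants in $O(\cdot)$ do not depend on $\sigma$ or $\delta$.
Let
\[
S=\{x:\ |h(x)|\le\sigma,\ |L_gH(x)|\le\mu\sigma\}.
\]
On $S$ we have $L_gh=O(\sigma)$, so its points approach $\Sigma$ uniformly as
$\sigma\to0$.

Fix $x_0\in S$, and let $G=g(x_0)$ and $\xi=x_0/s$. Split
$dh(x_0)=\ell+\sigma\beta$, with $\ell G=0$ and
$\beta^T\in\operatorname{ran}G$. Then $|\beta|\le1+\Gamma\mu\le2$. The
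corresponding function \eqref{model} has $\partial_vF(0)=L_gH(x_0)/\sigma$, so
Step~2 gives a pair $(U,\psi)$. Use the coordinates $x=x_0+s(Gv+Nq)$ with
$(q,v)\in U$.

Let $P$ be a quadratic polynomial with $P(x_0)=0$ and $dP(x_0)=\ell$, whose
symmetric Hessian $Q$ satisfies, at $x_0$,
\begin{align*}
g_i^TQN&=-\ell\,Dg_i\,N,\\
g_i^TQg_j&=-\tfrac12\ell\,(Dg_i\,g_j+Dg_j\,g_i),
\end{align*}
and $N^TQN=0$. This choice cancels all first-order terms of $L_gP$ except the
skew-symmetric one:
\begin{equation}\label{skew}
L_{g_i}P(x)=\frac s2\sum_jv_j\,\ell\,[g_j,g_i](x_0)+O(s^2).
\end{equation}
Define $\Psi=H(x_0)+P+\sigma s\,\psi(q,v)$. Taylor's formula gives
\[
\Psi-H=\sigma s(\psi-F)+O(s^2).
\]
By \eqref{unif}, the functions $\Psi$, for $x_0\in S$, meet the hypotheses of
Lemma~\ref{l:glue}. The resulting $\hh$ satisfies
$\|\hh-h\|_{C^1}=O(\sigma)$ and $|\hh-h|\le\sigma$.

\emph{Step 4: verification.} Let $\hh(x)=0$, $|y-x|\le\eps$ and $|d|\le\delta$.
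By the choice of $M$,
\begin{gather*}
k(y)+d=\frac{4\delta}{\mu}\Big(\frac{L_gH(x)^T}{\sigma}+w\Big),\\
|w|\le\frac\mu4+\frac\mu4+O(\sigma)\le\frac{3\mu}4 .
\end{gather*}
It suffices to check \eqref{suff} for each function whose differential
contributes to $d\hh(x)$. If $H$ contributes, then $x\notin S$, so
$|L_gH|>\mu\sigma$. Hence $\dot H\ge L_fH+\delta\mu\sigma$, which is positive
for large $\delta$.

Suppose that some $\Psi$ contributes. We have
$L_gH(x)/\sigma=\partial_vF+O(\sigma)$. Thus
$k(y)+d=(4\delta/\mu)(\partial_vF^T+w')$ with $|w'|\le\mu$, and this vector has
norm at most $16\Gamma\delta/\mu$. By \eqref{skew} and $g(x)=G+O(s)$,
\[
|L_g\Psi-\sigma\,\partial_v\psi|\le s\big(\tfrac12|\Omega(x_0)|+O(\sigma)\big).
\]
By \eqref{unif}, $\partial_v\psi\,(k(y)+d)\ge0$. Since $\delta s=MK$, it follows
that
\[
\dot\Psi\ge L_fh(x_0)-\frac Kc|\Omega(x_0)|-O(\sigma).
\]
This is positive for small $\sigma$, because $K<c\kappa$ and $x_0$ is close to
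$\Sigma$. So $\{\hh\ge0\}$ is $(\delta,K/\delta)$-safe for all large $\delta$.
As $\sigma$ can be arbitrarily small, (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
We may assume $\Omega(p)\ne0$. Fix $K>K''>K'$, all larger than the asserted
bound. Suppose that $\{\hh\ge0\}$ is $(\delta,K/\delta)$-safe with
$\|\hh-h\|_{C^1}\le\sigma$. Take $k$ from Lemma~\ref{l:nec}, with
$\eps'=K''/\delta$ and $\theta=\sigma$.

By transversality, $\partial\C$ contains a small $m$-dimensional disc through
$p$ that $L_gh$ maps diffeomorphically onto the ball of radius $a$ about $0$. We
choose $a$ small, then $\sigma$ small, and then $\delta$ large. The symbol
$o(1)$ refers to this order of limits, and is uniform in $\hh$.

\emph{Step 1: a measurement at which $k$ vanishes.} Take coordinates $(x',z)$
near $p$ with $z=h$. The zero set of $\hh$ is a graph $z=\phi(x')$ with
$\|\phi\|_{C^1}=O(\sigma)$. Lift the disc to this graph. On the boundary of the
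lifted disc, $|L_g\hh|\ge a/2$ and $L_g\hh$ has degree $\pm1$. There \eqref{nec}
with $y=x$ gives $L_g\hh\,k>0$, so $k$ has the same degree. Hence $k(y)=0$ at
some point $y$ of the lifted disc.

Put $H=z-\phi(x')$. Then $dH=dh+O(\sigma)$, and on the graph $dH$ is a multiple
of $d\hh$ with factor $1+O(\sigma)$. So \eqref{nec} gives
\begin{equation}\label{small}
|L_gH|\le\big(L_fh(p)+o(1)\big)/\delta
\end{equation}
at all points of the graph within $K''/\delta$ of $y$.

\emph{Step 2: a small loop.} Choose orthonormal $a_1,a_2\in\R^m$ with
$a_1^T\Omega(p)a_2=|\Omega(p)|$, and put $\rho=K'/(\delta|g(p)|)$. Let $v(t)$
move at unit speed from $0$ to $\rho a_1$, and then once around the circle of
radius $\rho$ in the plane of $a_1,a_2$. Solve $\dot x=g(x)\dot v$ from $y$.
Then $x=y+g(y)v+O(\rho^2)$, so $|x-y|\le(K'+o(1))/\delta$.

Since $L_gH=o(1)$ along this path, $H=o(\rho)$ on it. Projection onto the graph
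in the $z$ direction therefore moves its points by $o(1/\delta)$, and leaves
them within $K''/\delta$ of $y$. The function $L_gH=L_gz-d\phi(x')L_gx'$ is
Lipschitz in $z$, uniformly in $\phi$. Thus \eqref{small} holds along the path.

The endpoints of the circular part differ by
$\pm\pi\rho^2[ga_1,ga_2](y)+O(\rho^3)$. Estimate the change of $H$ between them
by the mean value theorem, and also by integrating \eqref{small}. We get
\[
\pi\rho^2\big(|\Omega(p)|-o(1)\big)\le2\pi\rho\,\big(L_fh(p)+o(1)\big)/\delta .
\]
This contradicts the choice of $K'$.
\end{proof}

\begin{corollary}\label{c:iff}
The input fields are involutive if and only if
$\inf_\delta\eps_\sigma(\delta)>0$ for every drift $f$, every strict CBF $h$,
and every $\sigma>0$.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{th:inv}(a). For the other, suppose that a unit
vector $\nu$ is orthogonal to the range of $g(p)$ but not to some
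$[g_i,g_j](p)$. Take $h=R^2-|x-p-R\nu|^2$ and $f=\nabla h$. This is a strict CBF
with $p\in\Sigma$ and $\Omega(p)\ne0$. The columns of $g(p)$ are tangent to
$\partial\C$, and the derivative of $L_gh$ along them is $-2g^Tg+O(R)$. For
small $R$, $h$ is therefore transversal at $p$, and Theorem~\ref{th:main}(b)
applies.
\end{proof}

\begin{example}
Consider the damped nonholonomic integrator
\[
\dot x_1=w_1,\quad\dot x_2=w_2,\quad\dot x_3=-x_3+x_1w_2-x_2w_1,
\]
with $w=u+d$. Let $h=1+r-x_3^2-(x_1^2+x_2^2)^2$, where $r\ge0$ is a buffer. The
set $\Sigma$ consists of the two poles, and $h$ is transversal. There
$L_fh=2x_3^2$, $\Lambda=2|x_3|$, $|\Omega|=4|x_3|$ and $|g|=1$. Both $\kappa_0$
and the bound in Theorem~\ref{th:main}(b) equal $\sqrt{1+r}$. The factor $2$ in
that bound is therefore optimal. For large $\delta$ and fixed $\delta\eps>1$,
the least buffer is asymptotically $(\delta\eps)^2-1$.
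\end{example}

When the first brackets span all directions, as for a unicycle, even a large
change of shape does not help unless it changes the topology. The degree
argument below is related to the obstructions in \cite{brockett,desa}.

\begin{theorem}\label{th:shape}
Let $m<n$, and let the $g_i$ and $[g_i,g_j]$ span $\R^n$ on a compact set $\K$.
There is $K$ such that, for all large $\delta$, no compact domain in $\K$ with
smooth boundary and nonzero Euler characteristic is $(\delta,K/\delta)$-safe.
\end{theorem}
\begin{proof}
Suppose that such a domain is safe. Write it as $\{\hh\ge0\}$, with
$\nu=\nabla\hh$ of unit length on the boundary. Take $k$ from
Lemma~\ref{l:nec}, with $\eps'=K/(2\delta)$ and $\theta\le1$. Let $\nu_\perp$ be
the component of $\nu$ orthogonal to the range of $g$. Where $\nu_\perp=0$,
\eqref{nec} gives $\nu^Tgk>0$ for large $\delta$. Hence the straight homotopy
from $\nu$ to $gk+\nu_\perp$ has no zero on the boundary.

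Since $\R^n$ is contractible, it carries a nowhere vanishing field orthogonal to
the range of $g$. If $k$ had no zero on the boundary, a second straight homotopy
would join $gk+\nu_\perp$ to this field without zeros. The Poincar\'e--Hopf
theorem would then make the Euler characteristic zero. So $k$ has a zero on the
boundary. Letting $\theta\to0$ along a subsequence, we find a boundary point $y$
such that $L_f\hh\ge\delta|L_g\hh|$ on the boundary within distance less than
$\eps'$ of $y$. By Nagumo's theorem, solutions of $\dot x=f+gd$ from $y$, with
piecewise constant $|d|\le\delta$, stay in the domain while they stay in this
open ball.

Choose a basis $X_1,\dots,X_n$ at $y$ among the $g_i$ and $[g_i,g_j]$, with
conditioning bounded uniformly over $\K$. For $s\in\R^n$, concatenate $n$ moves
with $|d|=\delta$. Use a segment of length $|s_i|$ if $X_i$ is an input field,
and a square of side $|s_i|^{1/2}$ if it is a bracket, oriented by the sign of
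$s_i$. The endpoint depends continuously on $s$ and equals
\[
y+\textstyle\sum_is_iX_i(y)+O\big(|s|^{3/2}+|s|^{1/2}/\delta\big).
\]
For a small constant $c_1$ and $|s|\le(c_1K/\delta)^2$, the paths stay in the
ball. On the boundary of this range, the error is $|s|\,O(K/\delta+1/K)$. Take
$K$ large and then $\delta$ large. By degree, the endpoints cover a neighborhood
of the boundary point $y$, a contradiction.
\end{proof}

\section{Safety without a fixed invariant set}\label{s:dither}

Invariance must hold from every point of the enlarged set. We now ask only that
trajectories starting in $\C$ stay within a buffer. In this section the columns
of $g$ need not be independent. Let $\mathcal L(x)$ be the span of the $g_i$ and
all their iterated brackets at $x$.

\begin{theorem}\label{th:dither}
Let $\mathcal L$ have constant rank, and let $h$ be a strict CBF. For every
$r>0$ there are $\eta,\lambda_0>0$ and a feedback $k(\tau,y)$, smooth in $y$ and
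periodic and piecewise constant in $\tau$, with the following property. If
$\lambda\ge\lambda_0$, $u=\lambda k(\lambda t,y)$, $\|e\|_\infty\le\eta$ and
$\|d\|_\infty\le\eta\lambda$, then every trajectory starting in $\C$ satisfies
$h(x(t))\ge-r$ for all $t\ge0$.
\end{theorem}
\begin{proof}
We may take $r$ small. Let the columns of $G$ be the $g_i$ and finitely many
brackets, spanning $\mathcal L$ near $\{h\ge-b\}$. Approximate $h+r/2$ in $C^1$
by a function $h_1$ that is tame on this set for the leaves of $\mathcal L$.
Apply Proposition~\ref{p:flat} to $h_1$. We obtain a strict CBF $\hh$ with
$\C\subset\{\hh\ge0\}\subset\{h\ge-3r/4\}$. Let $Y$ be $G\,L_Gh_1^T$, cut off
outside a neighborhood of $\{h\ge-b\}$. By \eqref{flat}, there is $\eta_1>0$
such that, on $\{\hh=0\}$,
\begin{equation}\label{leaf}
d\hh\,(Y+\nu)\ge\eta_1|L_G\hh|
\quad\text{for }\nu\in\mathcal L,\ |\nu|\le\eta_1 .
\end{equation}
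By strictness, we can fix $\lambda_0$ with $L_f\hh+\lambda_0\eta_1|L_G\hh|>0$
there.

Next, $Y$ is a finite sum of iterated brackets of compactly supported fields
$a\,g_i$. This follows by induction from
$a[g_i,X]=[ag_i,\chi X]+(L_Xa)g_i$, where $\chi$ is a cutoff equal to one near
the support of $a$. For a bracket $B$ of length $j$, the corresponding
commutator of flows of duration $T^{1/j}$ is $\mathrm{id}+TB+o(T)$ in $C^1$
\cite{michor}. Run all these flows in succession, accelerated to fit in $[0,T]$.
This defines $k(\tau,\cdot)$ on $[0,T]$, and we extend it periodically. The flow
$\Xi_\tau$ of $gk$ preserves leaves, is $\mathrm{id}+o(1)$ in $C^1$, and
satisfies $\Xi_T=\mathrm{id}+TY+o(T)$ in $C^1$, as $T\to0$.

Using the Riemannian exponential map of the leaves, write
$\Xi_T(x)=\exp_x\zeta(x)$ and set $R_\tau(x)=\exp_x(\tau\zeta(x)/T)$. The
velocity field of $R_\tau$ is tangent to the leaves and equals $Y+o(1)$. The
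diffeomorphisms $\Theta_\tau=R_\tau\circ\Xi_\tau^{-1}$ preserve leaves, are
$C^1$-close to the identity, and equal it at $\tau=0$ and $\tau=T$. Extend them
periodically. Then $z=\Theta_{\lambda t}(x)$ satisfies
\begin{align*}
\dot z&=D\Theta\,f(x)+\lambda\big(Y(z)+\nu_1+\nu_2\big),\\
\nu_2&=D\Theta\,g(x)\big(k(\lambda t,y)-k(\lambda t,x)+d/\lambda\big).
\end{align*}
Here $\nu_1,\nu_2\in\mathcal L(z)$, $\nu_1=o(1)$, and
$D\Theta\,f(x)=f(z)+o(1)$. Fix $T$ small and then $\eta$ small, so that
$|\nu_1+\nu_2|\le\eta_1$. By \eqref{leaf}, $\hh(z)$ strictly increases near its
zero set for every $\lambda\ge\lambda_0$. Hence $\hh(z(t))\ge0$, and
$h(x(t))\ge-r$ because $x$ is close to $z$.
\end{proof}

The rank assumption cannot be dropped, whatever controller is used.

\begin{example}
For $z\in\mathbb C$ and $w\in\R$, let
\[
\dot z=1-z+i(u+d)z,\qquad\dot w=1-\operatorname{Re}z-w,
\]
and $h=1-|z-1|^2-w^2$. Since $L_fh\ge1$ on $\partial\C$, this is a strict CBF.
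The input field vanishes at $z=0$. Let $\eps\le0.1$ and $\delta\eps^3>24\pi$.

Give any controller the measurement $(0,1-e^{-t})$, and let $U(t)$ be the
integral of its output. Starting at $(0,0)\in\C$ with constant $d$, we have
\[
|z(t)|=\Big|\int_0^te^{s-t}e^{-iU(s)}e^{-isd}\,\mathrm ds\Big|.
\]
By Plancherel's theorem, the integral of $|z(t)|^2$ over $d\in\R$ is at most
$\pi$. So some $|d|\le\delta$ gives $\int_0^2|z|^2\,\mathrm dt\le\pi/\delta$.
Since $|z|$ grows at rate at most one, reaching $\eps/2$ would make this
integral at least $\eps^3/24$. Thus $|z|<\eps/2$ and $|w-1+e^{-t}|<\eps/2$ on
$[0,2]$. The measurement is therefore admissible, and $h<-1/2$ at time $2$.
\end{example}

\section{Conclusions}

For compact safe sets with a strict CBF, we separated the conflict between
disturbance rejection and sensor noise into two parts. One part comes from the
shape of the barrier, and an arbitrarily small reshaping removes it. The other
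comes from the Lie brackets of the inputs. For transversal barriers and large
disturbances, it is measured up to constants by \eqref{kappa}, and it limits
every causal controller that keeps a $C^1$-close set invariant.

Our results use unconstrained inputs and do not cover delays. The constant $c$ in
Theorem~\ref{th:main} comes from compactness and is not explicit. When
$\kappa=\infty$ but the inputs are not involutive, we showed that
$\delta\eps_\sigma(\delta)\to\infty$ for $\sigma>0$, and the rate remains open.

\end{document}
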